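# Inexact Solves Are Diagonal: A Short Proof for Shift-and-Inverted Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent with a constant step-size finds a leading eigenvector at an accelerated rate when it is preconditioned by shift-and-invert and its linear systems are solved approximately by accelerated gradient descent (AGD). This is the main theorem of Xu [2018]. We give a short, self-contained proof. Warm-started AGD only rescales each eigen-coordinate of the current iterate, so an inexact step is an exact step for a matrix with the same eigenvectors and slightly moved eigenvalues. The textbook argument for the power method then finishes the proof. We obtain the theorem for every multiplicity $p$ of the largest eigenvalue $\lambda_1$, for a wider range of step-sizes, and without the factor $\log\frac{\lambda_1}{\lambda_1-\lambda_{p+1}}$ in the original complexity.

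## 1 Introduction

Computing a leading eigenvector of a real symmetric matrix $\mathbf A$ by power iterations is slow when the top eigengap is small. Shift-and-invert preconditioning [Garber and Hazan, 2015, Garber et al., 2016] replaces $\mathbf A$ by $\mathbf B=(\sigma\mathbf I-\mathbf A)^{-1}$, whose relative gap is a constant when $\sigma$ lies just above $\lambda_1$. Xu [2018] applied Riemannian gradient descent to

$$\min_{\|\mathbf x\|_2=1}\ -\tfrac12\,\mathbf x^\top\mathbf B\mathbf x ,$$

with each product $\mathbf B\mathbf x$ approximated by AGD. Theorem 3.2 of that paper gives the complexity $\tilde O(\sqrt{\lambda_1/(\lambda_1-\lambda_{p+1})})$ for constant step-sizes.

The difficulty is the error in $\mathbf B\mathbf x$. The original proof treats it as an arbitrary vector of small norm. Such a vector can erase the component of $\mathbf x$ in the leading eigenspace, so the tolerance has to follow the current angle to that space. A separate estimate of the warm start shows that this tolerance is affordable. Bounds on the Rayleigh quotient and the gradient, a minimization over leading eigenvectors, and several logarithmic inequalities are then used to derive and solve a nonlinear recursion.

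We need none of these steps, because the error of AGD is not arbitrary. The right-hand side and the starting point of each linear solve are both multiples of $\mathbf x$. In an eigenbasis, the output therefore has coordinates $q_ix_i$, where $q_i$ approximates the $i$-th eigenvalue of $\mathbf B$. Since $\mathbf B$ has a constant relative gap, constant accuracy preserves that gap, whatever $\mathbf x$ is. The only auxiliary fact is the rate of AGD in one dimension, which we also prove.

Section 2 reviews earlier analyses. Section 3 states the algorithm and proves the theorem, and Section 4 discusses the scope of the result.

## 2 Related Work

Hardt and Price [2014] analyzed the power method under norm-bounded noise by tracking the tangent of the principal angle. Garber et al. [2016] and Wang et al. [2017] analyzed the inexact shift-and-inverted power method, and the warm start used below comes from their work. The latter paper reduces the error of each subproblem by a factor that depends on the initial iterate.

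The algorithm and the theorem studied here are due to Xu [2018], who asked whether the logarithmic gap factor could be removed. Xu and Li [2021a] subsequently stated a rate without that factor, also for generalized eigenvectors. We therefore claim no priority for the rate. Our comparison with that article concerns its stated rate only, while the step-by-step comparison of proofs is with Xu [2018].

For exact gradients without preconditioning, Ding et al. [2020] and Xu and Li [2021b] proved tight rates, and Lu et al. [2026, Appendix A] give a recent treatment. In particular, Xu and Li [2021b] write a gradient step through the multipliers $1+\alpha(\lambda_i-\mathbf x^\top\mathbf A\mathbf x)$, a device we borrow. It is also well known that AGD on a quadratic decouples along eigenvectors [O'Donoghue and Candès, 2015], and that inner solves in inverse iteration benefit from their special right-hand side [Freitag et al., 2016]. Our contribution is to combine these observations so that the inexact method needs no vector perturbation analysis. Table 1 lists the rates.

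Table 1: Matrix-vector products for the shift-and-inverted Riemannian method. Here $\Delta_p=\lambda_1-\lambda_{p+1}$, and dependence on the initial iterate and the shift constant is suppressed.

| Paper | Rate |
|---|---|
| Xu [2018] | $O(\sqrt{\lambda_1/\Delta_p}\,\log(\lambda_1/\Delta_p)\log(1/\epsilon))$ |
| Xu and Li [2021a] | $O(\sqrt{\lambda_1/\Delta_p}\,\log(1/\epsilon))$ |
| This work | $O(\sqrt{\lambda_1/\Delta_p}\,\log(1/\epsilon))$ |

## 3 The Shift-and-Inverted Gradient Solver

We keep the setting of Xu [2018]. The matrix $\mathbf A$ has eigenvalues

$$1\ge\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n\ge0,\qquad p<n,$$

with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. Put $\mathbf V_p=(\mathbf v_1,\dots,\mathbf v_p)$ and $\Delta_p=\lambda_p-\lambda_{p+1}$. A shift $\sigma=\lambda_1+c\Delta_p$ is given, where $c\in(0,\frac32]$. (The original statement prints $\Delta_1$ here, but its setup and proof use $\Delta_p$. The two agree for $p=1$, and for $p>1$ the printed shift would make $\sigma\mathbf I-\mathbf A$ singular.)

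The eigenvalues of $\mathbf B$ are $\mu_i=1/(\sigma-\lambda_i)$. Its gap $\tau_p=\mu_1-\mu_{p+1}$ and condition number $\kappa=\mu_1/\mu_n$ satisfy

$$\frac{\tau_p}{\mu_1}=\frac1{1+c}\in\Big[\frac25,1\Big),\qquad \kappa=\frac{\sigma-\lambda_n}{c\Delta_p}\le\frac{1+c}{c}\cdot\frac{\lambda_1}{\Delta_p}. \tag{1}$$

Algorithm 1 is Xu's algorithm with the inner solver written out. Line 4 is standard AGD [Nesterov, 2004] for the subproblem $\min_{\mathbf z}\frac12\mathbf z^\top\mathbf B^{-1}\mathbf z-\mathbf x_t^\top\mathbf z$, with step-size $\mu_n$ and momentum $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

---

**Algorithm 1** Shift-and-inverted Riemannian gradient descent [Xu, 2018]

1. **Input:** $\mathbf A$, shift $\sigma$, unit vector $\mathbf x_0$, step-size $\alpha$, inner iteration count $k$.
2. **for** $t=0,1,2,\dots$ **do**
3. $\quad$ Set $\mathbf z_{-1}=\mathbf z_0=\gamma\mathbf x_t$, where $\gamma=1/(\mathbf x_t^\top\mathbf B^{-1}\mathbf x_t)$.
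4. $\quad$ For $j=0,\dots,k-1$, set $\mathbf w_j=\mathbf z_j+\beta(\mathbf z_j-\mathbf z_{j-1})$ and $\mathbf z_{j+1}=\mathbf w_j-\mu_n(\mathbf B^{-1}\mathbf w_j-\mathbf x_t)$.
5. $\quad$ Set $\tilde{\mathbf x}=\mathbf x_t+\alpha(\mathbf I-\mathbf x_t\mathbf x_t^\top)\mathbf z_k$ and $\mathbf x_{t+1}=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|_2$.
6. **end for**

---

Complexity counts products with $\mathbf A$. Each gradient step uses at most $k+1$ of them.

### 3.1 Analysis

Let $\theta_t\in[0,\frac\pi2]$ be the angle between $\mathbf x_t$ and the leading eigenspace, so that $\cos\theta_t=\|\mathbf V_p^\top\mathbf x_t\|_2$. Xu's error measure is

$$\psi_t=-2\log\|\mathbf V_p^\top\mathbf x_t\|_2=\log(1+\tan^2\theta_t).$$

**Theorem 3.1** *Let $\sigma=\lambda_1+c\Delta_p$ with $c\in(0,\frac32]$, and let $\mathbf V_p^\top\mathbf x_0\neq\mathbf 0$. For every fixed step-size $\alpha\in(0,1/\mu_1]$ and every $k\ge6\sqrt\kappa$, Algorithm 1 satisfies*

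$$\tan\theta_{t+1}\le\Big(1-\frac{\alpha\tau_p}{4}\Big)\tan\theta_t . \tag{2}$$

*For $0<\epsilon<\psi_0$, it reaches $\psi_T<\epsilon$ after*

$$T=\Big\lceil\frac{2}{\alpha\tau_p}\Big(\psi_0-\epsilon+\log\frac{\psi_0}{\epsilon}\Big)\Big\rceil\le\Big\lceil\frac{2(1+\psi_0)}{\alpha\tau_p}\log\frac{\psi_0}{\epsilon}\Big\rceil \tag{3}$$

*gradient steps. In particular, $\alpha=1/\mu_1$ and $k=\lceil6\sqrt\kappa\,\rceil$ give $T=O(\log\frac{\psi_0}{\epsilon})$ and overall complexity $O\big(\sqrt{\lambda_1/\Delta_p}\,\log\frac{\psi_0}{\epsilon}\big)$.*

As in Xu's proof, the $O(\cdot)$ absorbs the factor $1+\psi_0$ in $T$ and the dependence of $\kappa$ on $c$. Both are explicit in (1) and (3), and Section 4 compares the explicit bounds.

We use one auxiliary lemma, which is Nesterov's rate for a quadratic in one variable. The supplementary material proves it by a single identity.

**Lemma 3.2** *For $a\in[1/\kappa,1]$, define $r_j=r_j(a)$ by $r_{-1}=r_0=1$ and $r_{j+1}=(1-a)\big(r_j+\beta(r_j-r_{j-1})\big)$. Then $r_k^2\le2e^{-k/\sqrt\kappa}$.*

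**Proof of Theorem 3.1**

Work in the basis $\mathbf v_1,\dots,\mathbf v_n$. Fix $t$ with $\theta_t<\frac\pi2$ and write $\mathbf x_t=(x_1,\dots,x_n)$.

*The inner solve.* Line 4 says that $\mathbf z_{j+1}-\mathbf B\mathbf x_t=(\mathbf I-\mu_n\mathbf B^{-1})(\mathbf w_j-\mathbf B\mathbf x_t)$. Thus the $i$-th coordinate of $\mathbf z_j-\mathbf B\mathbf x_t$ starts at $(\gamma-\mu_i)x_i$ and obeys the recursion of Lemma 3.2 with $a=\mu_n/\mu_i$. Consequently $\mathbf z_k$ has coordinates $q_ix_i$, where

$$q_i=\mu_i+(\gamma-\mu_i)\,r_k(\mu_n/\mu_i).$$

Both $\gamma$ and $\mu_i$ lie in $(0,\mu_1]$, so the lemma and (1) give

$$|q_i-\mu_i|\le\sqrt2\,e^{-3}\mu_1\le\tfrac2{25}\mu_1\le\tfrac15\tau_p .$$

The numbers $q_i$ therefore inherit the multiplicity and most of the gap of $\mathbf B$:

$$q_1=\dots=q_p,\qquad \tfrac35\tau_p\le q_1-q_i\le\tfrac75\mu_1\quad(i>p). \tag{4}$$

*The gradient step.* The vector $\tilde{\mathbf x}$ in Line 5 has coordinates $m_ix_i$, where

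$$m_i=1+\alpha(q_i-\bar q),\qquad \bar q=\sum_l q_lx_l^2 .$$

Since $\bar q$ is a weighted average of the $q_l$, (4) and $\alpha\tau_p\le\alpha\mu_1\le1$ imply

$$m_1=\dots=m_p\in\big[1,\tfrac{12}5\big],\qquad -\tfrac25\le m_i\le m_1-\tfrac35\alpha\tau_p\quad(i>p).$$

The last upper bound is at least $\frac25$. Hence, for $i>p$,

$$|m_i|\le m_1-\tfrac35\alpha\tau_p\le\Big(1-\frac{\alpha\tau_p}4\Big)m_1 .$$

The ratio $\tan^2\theta_t=\sum_{i>p}x_i^2\big/\sum_{i\le p}x_i^2$ is unaffected by normalization, so (2) follows.

*The count.* Iterating (2), with $T$ as in (3), yields

$$e^{\psi_T}-1\le e^{-\alpha\tau_pT/2}\,(e^{\psi_0}-1)\le\epsilon e^{\epsilon}\,\frac{1-e^{-\psi_0}}{\psi_0}<e^\epsilon-1,$$

where the last step holds because $(1-e^{-y})/y$ is strictly decreasing. So $\psi_T<\epsilon$. The inequality in (3) follows from $1-\epsilon/\psi_0\le\log(\psi_0/\epsilon)$. Finally, for $\alpha=1/\mu_1$ and $k=\lceil6\sqrt\kappa\,\rceil$, (1) gives $2/(\alpha\tau_p)\le5$ and $k+1=O(\sqrt{\lambda_1/\Delta_p})$. $\square$

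## 4 Discussions

We have shown that each inexact step is an exact gradient step for the matrix $\sum_iq_i\mathbf v_i\mathbf v_i^\top$. This matrix changes with $t$, but it always has the right leading eigenspace and a constant relative gap. The remarks below compare the result with the original and are not used in the proof.

**Strength of the bounds.** Xu's proof requires $\alpha<\frac{\tau_p}{20\mu_1^2(1+\alpha\tau_p)}$, which implies $\alpha<\frac1{20\mu_1}$. It arrives at

$$T=\frac{2(1+\alpha\tau_p)(1+\psi_0)}{\alpha\tau_p}\log\frac{\psi_0}{\epsilon}$$

gradient steps, each with $O(\sqrt\kappa\,(1+\log\kappa+\psi_0))$ inner iterations. Theorem 3.1 covers all of these step-sizes, and (3) never exceeds this count rounded up. Its inner count $\lceil6\sqrt\kappa\,\rceil$ drops both $\log\kappa$ and $\psi_0$.

**Dependence on the initial iterate.** The term linear in $\psi_0$ cannot be removed from either analysis. For every $\alpha>0$, and even with exact solves, we have $1\le m_1\le1+\frac75\alpha\mu_1$. Also $\|\tilde{\mathbf x}\|_2\ge1$, because the step is orthogonal to $\mathbf x_t$. Hence

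$$\psi_{t+1}\ge\psi_t-2\log m_1\ge\psi_t-3\alpha\mu_1,$$

and at least $(\psi_0-\epsilon)/(3\alpha\mu_1)$ steps are necessary. By (1), this matches the corresponding term of (3) up to an absolute constant.

**Other stopping rules and solvers.** Our proof uses the linearity of AGD, which is the solver named in the theorem. Convergence also holds for any solver stopped at the angle-dependent tolerance of Xu's proof, by the argument of Hardt and Price [2014]. For the error $\xi$ in $\mathbf B\mathbf x_t$, that tolerance reads

$$\tfrac12\xi^\top\mathbf B^{-1}\xi\le\frac{\tau_p^2\sin^2(2\theta_t)}{32\mu_1},\qquad\text{which gives}\qquad\|\xi\|_2\le\frac{\tau_p}2\sin\theta_t\cos\theta_t .$$

For $\alpha\le1/\mu_1$, the exact multipliers (those with $q_i=\mu_i$) satisfy $1\le m_1\le2$ and $0\le m_i\le m_1-\alpha\tau_p$ for $i>p$. The error moves $\tilde{\mathbf x}$ by at most $\alpha\|\xi\|_2$, so

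$$\tan\theta_{t+1}\le\frac{m_1-\alpha\tau_p+\frac12\alpha\tau_p\cos\theta_t}{m_1-\frac12\alpha\tau_p\sin\theta_t}\,\tan\theta_t\le\Big(1-\frac{\alpha\tau_p}8\Big)\tan\theta_t ,$$

where we used $\sin\theta_t+\cos\theta_t\le\frac32$. Turning this into a complexity bound would again require comparing the warm-start error with the tolerance, which the proof in Section 3.1 avoids.

## Supplementary Material

**Proof of Lemma 3.2** We use the standard Lyapunov function for Nesterov's method, specialized to one variable. Let $s=1/\sqrt\kappa$, so that $\beta=\frac{1-s}{1+s}$ and $s^2\le a\le1$. Define

$$E_j=a\,r_j^2+\big(r_j-(1-s)r_{j-1}\big)^2 .$$

With $u=\beta(r_j-r_{j-1})$ and $w=r_j+u$, we have $r_{j+1}=(1-a)w$ and

$$E_j=a(w-u)^2+(sw+u)^2,\qquad E_{j+1}=a(1-a)^2w^2+\big((s-a)w+(1-s)u\big)^2 .$$

The cross terms cancel in the following difference:

$$(1-s)E_j-E_{j+1}=(1-s)(a+s)\,u^2+\big(s(a-s^2)+a^2(1-a)\big)w^2\ge0 .$$

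Therefore $a\,r_k^2\le E_k\le(1-s)^kE_0=(1-s)^k(a+s^2)\le2a\,e^{-sk}$. $\square$
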